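\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fvr}{\textsf{Rennala~FVR}}
\newcommand{\mvr}{\textsf{Rennala~MVR}}
\newcommand{\acc}{\textsf{Accelerated Rennala~SGD}}

\title{Rennala FVR: Optimal Time Complexity\\
for Parallel Convex Stochastic Optimization\\
via Forecast-Based Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

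\begin{document}
\maketitle

\begin{abstract}
When stochastic gradients are computed by workers of unequal speed, an optimization method should be judged by its running time.
\citet{tovmasyan2026} asked whether variance reduction improves this time, and showed that it does for nonconvex problems, where it also saves gradient evaluations.
For smooth convex problems it saves none, and the best known method, \acc, relies on plain minibatching.
We show that variance reduction can nevertheless be polynomially faster in the convex case.
Under mean-squared smoothness we determine the minimax time complexity, up to universal constants, for every number of workers and all worker speeds.
The upper bound is attained by \fvr, in which slow workers compute gradients at forecasts of future iterates and faster workers correct them.
The lower bound holds for all randomized algorithms.
The complexity contains a new term, to which all time scales of the cluster contribute additively.
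With computation times $\tau_i=\sqrt i$ and enough workers, the time to reach accuracy $\eps$ falls from $\eps^{-5/4}$ to $\eps^{-1}$.
With $\tau_i=i^{1/4}$ it falls from $\eps^{-7/8}$ to $\eps^{-1/2}\log^{1/4}(1/\eps)$, and the logarithm cannot be removed.
\end{abstract}

\begin{table}[h]
\caption{Time needed to reach $\E f(\hat x)-f^*\le\eps$ for a convex $L$-smooth $f$, up to universal constants.
Worker $i$ computes a stochastic gradient in $\tau_i$ seconds, with $\tau_1\le\dots\le\tau_n$.
Here $R$ bounds the initial distance to a minimizer, $\sigma^2$ bounds the variance, and $\delta$ is the similarity constant, which is at most the mean-squared smoothness constant.
We write $\rho_m=\sum_{i\le m}1/\tau_i$ and $\Sigma_{l,m}=\sum_{i=l}^{m-1}(\tau_{i+1}^3-\tau_i^3)/\rho_i$.
The last two columns take $L=\delta=\sigma=R=1$ and $n\ge\eps^{-2}$.}
\label{table}
\centering\small
\medskip
\begin{tabular}{lccc}
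\toprule
\bf Algorithm & \bf Time Complexity & $\tau_i=\sqrt i$ & $\tau_i=i^{1/4}$\\
\midrule
\begin{tabular}{@{}l@{}}\acc\\ \citep{tyurin2023}\end{tabular}
& $\min\limits_m\big\{\tau_m\frac{\sqrt LR}{\sqrt\eps}+\frac{\sigma^2R^2}{\rho_m\eps^2}\big\}$
& $\eps^{-5/4}$ & $\eps^{-7/8}$\\
\midrule
\begin{tabular}{@{}l@{}}\fvr\ \textbf{(new)}\\ (Theorem~\ref{thm:time})\end{tabular}
& $\min\limits_{l\le m}\big\{\tau_l\frac{\sqrt LR}{\sqrt\eps}+\Sigma_{l,m}^{1/4}\frac{\sqrt\delta R}{\sqrt\eps}+\frac{\sigma^2R^2}{\rho_m\eps^2}+\tau_m\big\}$
& $\eps^{-1}$ & $\eps^{-1/2}\log^{1/4}\frac1\eps$\\
\midrule
\begin{tabular}{@{}l@{}}Lower Bound \textbf{(new)}\\ (Theorem~\ref{thm:lower})\end{tabular}
& the same expression
& $\eps^{-1}$ & $\eps^{-1/2}\log^{1/4}\frac1\eps$\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}

The machines of a large cluster rarely run at the same speed.
A method that takes many sequential steps must then choose between waiting for its slow workers and doing without them.
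Counting iterations or gradient evaluations hides this choice, so the theory of parallel optimization has turned to counting seconds.

\citet{tyurin2023} found the optimal time when the gradient noise is only assumed to have bounded variance.
The optimal methods, \textsf{Rennala~SGD} for nonconvex problems and \acc\ for convex ones, collect a minibatch at the current point as fast as possible and discard whatever arrives late.

\citet{tovmasyan2026} asked whether variance reduction can do better when the stochastic gradients are mean-squared smooth and a worker may evaluate one sample at several points.
Their method \mvr\ improves on \textsf{Rennala~SGD} for nonconvex problems.
The gain comes from a known source: in that setting variance reduction needs fewer samples, so the minibatches can be smaller.
They also argued that oracle complexity does not determine time complexity.

Convex problems, such as the quadratic on which they test their method, put this thesis to a sharp test.
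There, mean-squared smoothness does not reduce the oracle complexity at all, and variance reduction gives no worst-case benefit on one machine or on any number of identical machines.
Can it save time even though it saves no samples, and if so, how much?

We answer both questions. The saving can be polynomial in $1/\eps$, because variance reduction makes use of workers that are far too slow to follow the iterates. We determine the saving up to constant factors for every cluster.

\subsection{Contributions}
\begin{itemize}
\item We propose \fvr\ (Algorithm~\ref{algo}), a single-loop accelerated method. Its control variates are evaluated at forecasts of the iterate, and it keeps one momentum buffer for each forecast horizon. Each sample is used at no more than two points.
\item We prove the time bound in Table~\ref{table} (Section~\ref{sec:theory}). Up to a constant it is never worse than the bound of \acc, and it requires no relation between $L$ and $\delta$.
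\item We prove a matching lower bound for all randomized algorithms and any number of points per sample (Section~\ref{sec:lower}). The hard instance superimposes chains of all dyadic lengths in one subspace, which forces the costs of different time scales to add.
\item We evaluate the complexity for power-law speeds $\tau_i=i^a$ and find a phase transition at $a=1/4$ (Section~\ref{sec:examples}).
\end{itemize}

\subsection{Related Work}

The fixed computation model is due to \citet{mishchenko2022}, and \citet{woodworth2018} gave earlier lower bounds for parallel convex optimization.
The convex time complexity under bounded variance appears in Appendix~B of \citet{tyurin2023}.
\citet{tyurin2025} treats time-varying speeds, and \citet{tyurin2026} treats convex problems with different data on different workers.
Variance reduction was studied in this model by \citet{freya2024} for nonconvex finite sums and by \citet{tovmasyan2026} for nonconvex expectations.
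We use the oracle model of the latter paper, but we do not address the gap between its nonconvex bounds.
The closest precedent for our message is that distributed \textsf{SVRG} can save communication rounds on convex problems \citep{lee2017,woodworth2018}.

The method combines three known ideas.
Telescoping sums of gradient differences are used in \textsf{SVRG} \citep{johnson2013}, in \textsf{SNVRG} \citep{zhou2020} and in multilevel Monte Carlo \citep{giles2008}.
Computing a delayed gradient at an extrapolated point was proposed by \citet{fang2018} and \citet{hakimi2019}; see also \citet{gurbuzbalaban2026}.
Using several momentum buffers for damping is the idea of aggregated momentum \citep{lucas2019}.
What is new here is the use of forecasts as control variates, which makes the estimator exactly unbiased, and an analysis in which each buffer pays for the variance of one level.
For comparison, the recursive sliding method of \citet{kovalev2024} also works on several time scales, but its guarantee loses a factor exponential in the number of levels.
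The fourth root in our bound parallels the one known for convex sums of nonconvex functions \citep{allenzhu2018,zhougu2019}.

The lower bound builds on the chain of \citet{nesterov2018}, smoothed maxima \citep{guzman2015}, random rotations \citep{woodworth2016} and Bernoulli oracles \citep{arjevani2023,tyurin2023}.
Its new element is the superposition of chains of different lengths, with noises that are almost orthogonal in the manner of Haar wavelets.

\section{Problem Setup}

The problem is
\[
\min_{x\in\R^d}\big\{f(x):=\E_{\xi\sim\mathcal D}[f(x;\xi)]\big\},
\]
and each of $n$ workers can draw samples from $\mathcal D$.
As in \citet{tyurin2023} and \citet{tovmasyan2026}, communication and server arithmetic take no time.

\begin{assumption}[Fixed Computation Model]\label{ass:time}
Worker $i$ computes one stochastic gradient in $\tau_i$ seconds, and two stochastic gradients with a common sample in at most $2\tau_i$ seconds. The workers are numbered so that $0<\tau_1\le\dots\le\tau_n$.
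\end{assumption}

We describe a cluster by the throughput of its fastest workers,
\[
\rho_m:=\sum_{i=1}^m\frac1{\tau_i},\qquad \rho(s):=\sum_{i:\,\tau_i\le s}\frac1{\tau_i},
\]
and, for $1\le l\le m\le n$, by
\begin{equation}\label{eq:Sigma}
\Sigma_{l,m}:=\sum_{i=l}^{m-1}\frac{\tau_{i+1}^3-\tau_i^3}{\rho_i}=\int_{\tau_l}^{\tau_m}\frac{3s^2}{\rho(s)}\,ds .
\end{equation}

\subsection{Assumptions}

\begin{assumption}[Convexity and smoothness]\label{ass:convex}
The function $f$ is convex and $L$-smooth. It has a minimizer $x^*$ with $\|x^0-x^*\|\le R$, where $x^0$ is the starting point. We write $f^*=f(x^*)$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{ass:var}
Each $f(\cdot\,;\xi)$ is differentiable. For all $x$, $\E\nabla f(x;\xi)=\nabla f(x)$ and $\E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Expected similarity]\label{ass:sim}
For all $x,y$,
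\[
\E\big\|\nabla f(x;\xi)-\nabla f(y;\xi)-(\nabla f(x)-\nabla f(y))\big\|^2\le\delta^2\|x-y\|^2 .
\]
\end{assumption}

Here $L,R>0$ and $\sigma,\delta\ge0$.
Mean-squared smoothness is the condition $\E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le\bar L^2\|x-y\|^2$.
Its left side equals $\|\nabla f(x)-\nabla f(y)\|^2$ plus the left side of Assumption~\ref{ass:sim}.
It therefore implies smoothness and similarity with $L=\delta=\bar L$, and follows from them with $L=\delta=\bar L/\sqrt2$.
Thus both of our bounds hold under mean-squared smoothness, with $L=\delta=\bar L$ and different universal constants.

The goal is a random point $\hat x$ with $\E f(\hat x)-f^*\le\eps$. We abbreviate
\[
K_\eps:=\sqrt{LR^2/\eps},\qquad N_\eps:=\sigma^2R^2/\eps^2 .
\]

\section{Background and Motivation}

Under Assumptions~\ref{ass:convex} and~\ref{ass:var}, the optimal oracle complexity is $\Theta(K_\eps+N_\eps)$ \citep{nemirovski1983,lan2012}.
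The first term is needed without noise, and the second is needed with additive noise.
Both cases have $\delta=0$, so Assumption~\ref{ass:sim} leaves the oracle complexity unchanged.

\acc\ takes about $K_\eps$ steps with minibatches of size about $\lceil N_\eps/K_\eps\rceil$. Its time complexity, which is optimal without Assumption~\ref{ass:sim}, is of order
\[
T_{\mathrm{acc}}:=\min_{m\in[n]}\frac{mK_\eps+N_\eps}{\rho_m}.
\]
The following form is easier to compare with our results.

\begin{lemma}[Proof in Appendix~\ref{app:acc}]\label{lem:acc}
$T_{\mathrm{acc}}\le\min_{m\in[n]}\{\tau_mK_\eps+N_\eps/\rho_m\}\le2T_{\mathrm{acc}}$.
\end{lemma}

In words, using worker $m$ means paying its computation time $K_\eps$ times.
When $\delta=0$ this is wasteful. In that case $\nabla f(x)=\nabla f(x^0)+\nabla f(x;\xi)-\nabla f(x^0;\xi)$, so the whole cluster can estimate $\nabla f(x^0)$ once, and the fastest worker can do the rest.
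When $\delta>0$, the noise of the correction grows with the distance from the reference point, and an accelerated method travels far during one slow computation.
Much of that motion is due to momentum, however, and is known in advance.
This suggests sending slow workers to where the iterate is expected to be when they finish.

\section{Rennala FVR}

We divide the workers into groups $0,\dots,J$, from fast to slow.
Group $j$ has a batch size $B_j\ge1$ and an integer lag $h_j$, where $1=h_0\le h_1\le\dots\le h_J$.

\begin{algorithm}[h]
\caption{\fvr}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $x^0$, stepsize $\eta$, lags $h_j$, batch sizes $B_j$, weights $\omega_1,\dots,\omega_J\ge0$ with sum at most $1$
\STATE Set $\omega_0=\beta_0=1$, \ $\beta_j=1-1/h_j$ for $j\ge1$, \ $y^0=x^0$, \ $v_0^0=\dots=v_J^0=0$
\FOR{$k=1,\dots,K$}
\STATE $z^k=x^0-\frac\eta4\sum_{j=0}^J\omega_j\beta_jv_j^{k-1}$
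\STATE $x^k=\frac{k-1}{k+1}\,y^{k-1}+\frac2{k+1}\,z^k$
\STATE Assemble $g^k$ by \eqref{eq:estimator} from the replies of the groups
\STATE $y^k=x^k-\eta g^k$
\STATE $v_j^k=\beta_jv_j^{k-1}+kg^k$ for $j=0,\dots,J$
\ENDFOR
\STATE \textbf{Output:} $y^K$
\end{algorithmic}
\end{algorithm}

The \emph{forecast} $x_j^k$ is the point that Algorithm~\ref{algo} would produce as $x^k$ if $g^s$ were replaced by $0$ for every $s>k-h_j$.
In particular, $x_0^k=x^k$. The gradient estimator is
\begin{equation}\label{eq:estimator}
g^k=\sum_{j=0}^{J-1}\frac1{B_j}\sum_{b=1}^{B_j}\Big(\nabla f(x_j^k;\xi^k_{j,b})-\nabla f(x_{j+1}^k;\xi^k_{j,b})\Big)
+\frac1{B_J}\sum_{b=1}^{B_J}\nabla f(x_J^k;\xi^k_{J,b}),
\end{equation}
where all samples are independent, and group $j$ computes the terms with samples $\xi^k_{j,b}$.

\subsection{Algorithm Description}

Let $s=\max\{k-h_j,0\}$. The forecast $x_j^k$ is a linear combination of $x^0,y^s,v_0^s,\dots,v_J^s$, so it is available $h_j$ iterations before $g^k$ is formed.
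The slowest group uses this head start to estimate the gradient at an early, rough forecast.
Each faster group then carries the estimate to a later, better forecast, and group $0$ carries it to $x^k$.
The expectations telescope, so $g^k$ is unbiased for $\nabla f(x^k)$.

The groups depend on two indices $l\le m$.
Worker $l$ sets the pace of the iterations, and workers $m+1,\dots,n$ are discarded, also from the definition of $\rho(\cdot)$.
Put $s_0=2\tau_l$. As long as $2\rho(s_{j-1})\le\rho_m$, put
\[
s_j=\min\{s:\rho(s)\ge2\rho(s_{j-1})\},
\]
and let $J$ be the last index defined.
Group $0$ is $\{i:\tau_i\le s_0\}$, and group $j\ge1$ is $\{i:s_{j-1}<\tau_i\le s_j\}$. Set
\begin{equation}\label{eq:params}
w_j=\lfloor s_j/s_0\rfloor,\qquad h_j=2w_j-1,\qquad B_j=\lfloor\tau_l\,\rho(s_j)\rfloor\ge1 .
\end{equation}
The server forms $g^k$ at time $t_k=8\tau_l(w_J+k)$; we use this formula for $k\le0$ as well.
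The groups work concurrently, in shifts.
For $q=0,1,\dots$, group $j$ spends the interval $[t_{(q-1)w_j},t_{qw_j}]$ on its terms of those $g^k$ with $qw_j\le k<(q+1)w_j$ and $1\le k\le K$.
Appendix~\ref{app:time} verifies that this schedule is feasible.

\subsection{Connection to Accelerated Rennala SGD and Rennala MVR}

For $J=0$, the method is accelerated minibatch SGD, and $v_0$ is its usual momentum.
For $J\ge1$, each job is a single gradient or a gradient pair with a common sample, as in \mvr.
The difference lies in the two points. \mvr\ uses consecutive iterates, so each job must fit into one iteration.
\fvr\ uses two forecasts of the same iterate, so a job may span many iterations.

\section{Theoretical Results}\label{sec:theory}

We first bound the number of iterations for arbitrary lags and batch sizes, and then convert it to time with the choice \eqref{eq:params}.

\subsection{Iteration Complexity}

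\begin{theorem}[Iteration Complexity; Proof in Appendix~\ref{app:iter}]\label{thm:iter}
Let Assumptions~\ref{ass:convex}--\ref{ass:sim} hold, and define
\[
\Lambda:=\max\bigg\{L,\ 16\,\delta\Big(\sum_{j=1}^J\frac{h_j^3}{B_{j-1}}\Big)^{1/2}\bigg\}.
\]
Take $0<\eta\le1/\Lambda$ and $\omega_j=256\,\eta^2\delta^2h_j^3/B_{j-1}$ for $j\ge1$. Then Algorithm~\ref{algo} satisfies
\begin{equation}\label{eq:rate}
\E f(y^K)-f^*\le\frac{4R^2}{\eta K^2}+\frac{\eta K\sigma^2}{B_J}.
\end{equation}
In particular, with $\eta=\min\{1/\Lambda,\ \eps B_J/(2K\sigma^2)\}$ the error is at most $\eps$ whenever
\begin{equation}\label{eq:K}
K\ge\max\big\{\sqrt{8\Lambda R^2/\eps},\ 16N_\eps/B_J\big\}.
\end{equation}
\end{theorem}

The variance $\sigma^2$ is divided by the batch size of the slowest group, while the lags enter only through $\Lambda$.
The cube has an informal explanation.
An error $e$ in one gradient displaces an accelerated method by about $\eta h\|e\|$ after $h$ steps, and it spoils $h$ forecasts of lag $h$.
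It therefore returns as new variance of order $\eta^2\delta^2h^3\|e\|^2/B$, and the stepsize condition keeps this feedback below one.
Consecutive gradients may also point in the same direction, which would cost another factor $h$ in a direct estimate.
The buffers $v_1,\dots,v_J$ remove this factor.

\subsection{Time Complexity}

Define
\begin{equation}\label{eq:Tstar}
T^\star:=\min_{1\le l\le m\le n}\bigg\{\tau_l\sqrt{\frac{LR^2}\eps}+\Sigma_{l,m}^{1/4}\sqrt{\frac{\delta R^2}\eps}+\frac{\sigma^2R^2}{\rho_m\,\eps^2}+\tau_m\bigg\}.
\end{equation}

\begin{theorem}[Time Complexity; Proof in Appendix~\ref{app:time}]\label{thm:time}
Let Assumptions~\ref{ass:time}--\ref{ass:sim} hold.
Choose $(l,m)$ attaining \eqref{eq:Tstar}, the lags and batch sizes \eqref{eq:params}, and the remaining parameters as in Theorem~\ref{thm:iter}, with the smallest integer $K$ satisfying \eqref{eq:K}.
Then \fvr\ returns a point with $\E f(y^K)-f^*\le\eps$ within $512\,T^\star$ seconds.
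\end{theorem}

The times $\tau_i$ need not be known beforehand.
The server can request one gradient from every worker and wait until the elapsed time reaches the value of \eqref{eq:Tstar} for the workers that have answered.
The optimal $m$ has $\tau_m\le T^\star$, so the wait lasts $T^\star$ seconds and finds all workers that are needed.

\paragraph{Comparison with Accelerated Rennala SGD.}
Let $K_\eps\ge1$. By Lemma~\ref{lem:acc}, restricting \eqref{eq:Tstar} to $l=m$ gives $\Theta(T_{\mathrm{acc}})$.
Variance reduction separates the two indices.
Only $\tau_l$ is paid $K_\eps$ times, while samples arrive at the rate $\rho_m$, and $\Sigma_{l,m}$ is the price of connecting the two speeds.
A gain requires more workers than one minibatch can occupy: if $n\le N_\eps/K_\eps$, then $T_{\mathrm{acc}}\le2N_\eps/\rho_n\le2T^\star$.

\paragraph{Comparison with the lower bound.}
Theorem~\ref{thm:lower} below shows that $T^\star$ is optimal for every cluster.
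In particular, the sum over time scales in $\Sigma_{l,m}$ belongs to the problem and cannot be replaced by its largest dyadic part.

\section{Lower Bound on Time Complexity}\label{sec:lower}

\subsection{Protocol and Oracle Model}

We use the multi-point oracles of \citet{tovmasyan2026}.
Fix an integer $B\ge1$ and nondecreasing functions $\tau_i(\cdot)$ with $\tau_i(1)=\tau_i$.
At any time, an idle worker $i$ may be given a \emph{job} consisting of $b\le B$ points.
After $\tau_i(b)$ seconds it replies with $\nabla f(x;\xi)$ for each of these points $x$, where $\xi\sim\mathcal D$ is one fresh sample.

\subsection{Algorithm Class}

Number the replies in order of arrival, breaking ties by worker index.
\emph{Stage} $r\ge0$ is the period between replies $r$ and $r+1$, and stage $0$ starts at time $0$.
At the start of stage $r$, the algorithm chooses a tentative output, and jobs and starting times for any of the idle workers.
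These choices are arbitrary measurable functions of a random seed and the first $r$ replies, except that no job may start in the past.
Jobs that have not started when the stage ends are dropped, and may be chosen again.
We write $\hat x_t$ for the tentative output at time $t$.
The algorithm need not be zero-respecting, and its queries may have any norm.

\subsection{Time Complexity Measure}

\begin{definition}
The minimax time $\mathfrak m_{\mathrm{time}}$ is the infimum of all $t>0$ with the following property.
For every dimension $d$, some algorithm achieves $\E f(\hat x_t)-f^*\le\eps$ on all problems on $\R^d$ that satisfy Assumptions~\ref{ass:convex}--\ref{ass:sim}.
\end{definition}

\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
Let $L,R>0$, $\sigma,\delta\ge0$ and $0<\eps\le LR^2/900$. For all $n$, $B$ and $\tau_1(\cdot),\dots,\tau_n(\cdot)$ as above,
\[
\mathfrak m_{\mathrm{time}}\ge\frac{T^\star}{3\cdot10^4}.
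\]
This holds even if every $f(\cdot\,;\xi)$ is required to be convex.
If $B\ge2$ and Assumption~\ref{ass:time} holds, then $\mathfrak m_{\mathrm{time}}=\Theta(T^\star)$ with universal constants.
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Identical Workers and Additive Noise}

If all $\tau_i$ equal $\tau$, then $\Sigma_{l,m}=0$ and $T^\star=\tau(K_\eps+N_\eps/n+1)$ for every $\delta$.
Any benefit of variance reduction is therefore due to unequal speeds.

If the noise is additive, as in the quadratic benchmark of \citet{tovmasyan2026}, then $\delta=0$ and
$T^\star=\tau_1K_\eps+\min_m\{N_\eps/\rho_m+\tau_m\}$.
This is the time of a noiseless accelerated method on the fastest worker, plus the time to collect a single batch of $N_\eps$ samples.

\subsection{Power-Law Computation Times}

\begin{corollary}[Proof in Appendix~\ref{app:power}]\label{cor:power}
Let $L=\delta=\sigma=R=1$, $n\ge\eps^{-2}$ and $\tau_i=i^a$ for a fixed $a\in(0,1)$. As $\eps\to0$,
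\[
T_{\mathrm{acc}}\asymp\eps^{-(1+3a)/2},\qquad
T^\star\asymp\begin{cases}\eps^{-1/2},&a<1/4,\\ \eps^{-1/2}\log^{1/4}(1/\eps),&a=1/4,\\ \eps^{-2a},&a>1/4,\end{cases}
\]
with constants depending only on $a$.
\end{corollary}

The gain is polynomial for every $a\in(0,1)$. For $a<1/4$ the noise costs only a constant factor in time.

\section{Conclusion}

We determined the time complexity of smooth convex stochastic optimization under mean-squared smoothness for arbitrary fixed worker speeds.
The result gives a strong form of the thesis of \citet{tovmasyan2026}: two problem classes with the same oracle complexity, even on any number of identical machines, can have polynomially different time complexities.
Variance reduction thus has a use besides saving samples, which is to let samples be computed long before they are needed.

Some questions remain.
Our server stores forecasts and partial sums for up to $h_J$ future iterations, and we do not know whether this much memory is necessary.
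The lower bound uses a high dimension and a fresh sample in every reply, and its individual losses need not be $L$-smooth.
It therefore does not cover low-dimensional problems, methods that revisit stored samples, or the smaller class of uniformly smooth convex losses.

\appendix

\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:acc}}\label{app:acc}

The first inequality follows from $m/\rho_m\le\tau_m$.
For the second, let $m$ attain $T_{\mathrm{acc}}$ and put $s=T_{\mathrm{acc}}/K_\eps$.
Then $s\ge m/\rho_m\ge\tau_1$, and
\[
N_\eps/K_\eps=\sum_{i\le m}(s/\tau_i-1)\le s\rho(s).
\]
The last index $m'$ with $\tau_{m'}\le s$ has $\rho_{m'}=\rho(s)$. Hence $\tau_{m'}K_\eps+N_\eps/\rho_{m'}\le2sK_\eps=2T_{\mathrm{acc}}$. \qed

\subsection{Proof of Corollary~\ref{cor:power}}\label{app:power}

Write $N=\eps^{-2}$, so that $K_\eps=N^{1/4}$.
We have $\rho_m\asymp m^{1-a}$ and $\Sigma_{l,m}\asymp\sum_{i=l}^{m-1}i^{4a-2}$.
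Thus $T_{\mathrm{acc}}\asymp\min_m\{N^{1/4}m^a+Nm^{a-1}\}\asymp N^{(1+3a)/4}$.

Every pair $(l,m)$ has $\tau_lK_\eps\ge N^{1/4}$ and $N/\rho_m+\tau_m\gtrsim N^a$.
The pair $(1,\lceil N\rceil)$ has $\Sigma_{l,m}$ of order $1$, $\log N$ and $N^{4a-1}$ in the three cases.
This proves all three upper bounds, and the lower bounds for $a\ne1/4$.

Let $a=1/4$. If $l\ge N^{1/3}$, then $\tau_lK_\eps\ge N^{1/3}$. If $m\le N^{2/3}$, then $N/\rho_m\gtrsim N^{1/2}$.
Otherwise $m/l\ge N^{1/3}$, and so $\Sigma_{l,m}\gtrsim\log N$.
In each case the expression in \eqref{eq:Tstar} is at least of order $(N\log N)^{1/4}$. \qed

\section{Proofs of Upper Bounds}

Throughout this section,
\[
A_k:=\frac{k(k+1)}2,\qquad u^k:=kg^k,\qquad \mathcal E_j:=\sum_{k=1}^{K-1}\|v_j^k\|^2,
\]
and $v_j^s:=0$ for $s\le0$. By the definition of $x^k$,
\begin{equation}\label{eq:coupling}
A_kx^k=A_{k-1}y^{k-1}+kz^k .
\end{equation}

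\subsection{Proof of Theorem~\ref{thm:iter}}\label{app:iter}

We first show that buffer $j$ controls the distance between forecasts $j-1$ and $j$. This statement is deterministic.

\begin{lemma}\label{lem:forecast}
For any vectors $g^1,\dots,g^K$ and any $j\in\{1,\dots,J\}$,
\[
\sum_{k=1}^KA_k\|x_j^k-x_{j-1}^k\|^2\le32\,\eta^2h_j^2\,\mathcal E_j .
\]
\end{lemma}

\begin{proof}
For $q\ge1$ let $\kappa(q)=\sum_{i=0}^J\omega_i\beta_i^q\in[0,2]$. Then $z^r=x^0-\frac\eta4\sum_{s<r}\kappa(r-s)u^s$.
Fix $k$. Unrolling \eqref{eq:coupling} with $A_sy^s=A_sx^s-\eta\frac{s+1}2u^s$ gives
\[
A_k(x^k-x^0)=-\eta\sum_{s=1}^{k-1}c_su^s,\qquad c_s:=\frac{s+1}2+\frac14\sum_{q=1}^{k-s}(s+q)\kappa(q).
\]
The coefficients satisfy $0\le c_s\le\frac k2+\frac k2(k-s)\le k(k-s)$. For $s\le k-2$,
\[
c_s-c_{s+1}=\frac k4\kappa(k-s)-\Big(\frac12+\frac14\sum_{q=1}^{k-s-1}\kappa(q)\Big).
\]
This is a difference of two numbers in $[0,k/2]$, so $|c_s-c_{s+1}|\le k$.

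Write $h=h_j$, $\beta=\beta_j$ and $v^s=v_j^s$, and put $s'=\max\{k-h,0\}+1$ and $s''=k-h_{j-1}$.
By the definition of the forecasts,
\[
A_k(x_j^k-x_{j-1}^k)=\eta\sum_{s=s'}^{s''}c_su^s .
\]
If the sum is not empty, substitute $u^s=v^s-\beta v^{s-1}$:
\[
\sum_{s=s'}^{s''}c_su^s=c_{s''}v^{s''}-\beta c_{s'}v^{s'-1}+\sum_{s=s'}^{s''-1}(c_s-\beta c_{s+1})v^s .
\]
For $s\ge s'$ we have $c_s\le kh$. Hence $|c_s-\beta c_{s+1}|\le|c_s-c_{s+1}|+c_{s+1}/h\le2k$ in the last sum.
Also $v^{s'-1}=v^{k-h}$. In all cases, therefore,
\[
A_k\|x_j^k-x_{j-1}^k\|\le\eta k\Big(h\|v^{k-h_{j-1}}\|+h\|v^{k-h}\|+2\sum_{q=1}^h\|v^{k-q}\|\Big)=\eta k\sum_{q=1}^h\pi_q\|v^{k-q}\|,
\]
where the numbers $\pi_q\ge0$ do not depend on $k$ and sum to $4h$.
By Cauchy--Schwarz and $k^2\le2A_k$,
\[
A_k\|x_j^k-x_{j-1}^k\|^2\le8\eta^2h\sum_{q=1}^h\pi_q\|v^{k-q}\|^2 .
\]
Summing over $k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
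The condition $\eta\le1/\Lambda$ gives $\eta\le1/L$ and $\sum_{j\ge1}\omega_j\le1$.
All iterates have finite second moments, by induction.

\emph{Step 1: the estimator.}
Let $\E_k$ denote expectation conditional on the samples of $g^1,\dots,g^{k-1}$.
These samples determine $z^k$ and all forecasts $x_j^k$.
The samples of $g^k$ are independent of them, regardless of when the workers process them.
So \eqref{eq:estimator} is a sum of conditionally independent terms whose means telescope to $\nabla f(x^k)$.
By Assumptions~\ref{ass:var} and~\ref{ass:sim},
\begin{equation}\label{eq:variance}
V_k:=\E_k\|g^k-\nabla f(x^k)\|^2\le\frac{\sigma^2}{B_J}+\sum_{j=1}^J\frac{\delta^2}{B_{j-1}}\|x_j^k-x_{j-1}^k\|^2 .
\end{equation}

\emph{Step 2: descent.}
Write $F=f-f^*$. Smoothness and $\|\nabla f(x^k)\|^2=\E_k\|g^k\|^2-V_k$ give
\[
\E_kF(y^k)\le F(x^k)-\eta\|\nabla f(x^k)\|^2+\frac\eta2\E_k\|g^k\|^2=F(x^k)-\frac\eta2\E_k\|g^k\|^2+\eta V_k .
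\]
Apply convexity at $x^k$ to the point $y^{k-1}$ with weight $A_{k-1}$, and to $x^*$ with weight $k$. By \eqref{eq:coupling},
\[
A_kF(x^k)\le A_{k-1}F(y^{k-1})+k\ip{\nabla f(x^k)}{z^k-x^*}=A_{k-1}F(y^{k-1})+\E_k\ip{u^k}{z^k-x^*}.
\]
Combining the two inequalities, using $A_k\ge k^2/2$ and $A_0=0$, and summing over $k$, we obtain
\begin{equation}\label{eq:descent}
A_K\E F(y^K)\le\E\sum_{k=1}^K\Big(\ip{u^k}{z^k-x^*}-\frac\eta4\|u^k\|^2+\eta A_kV_k\Big).
\end{equation}

\emph{Step 3: the buffers.}
Squaring $v_j^k=\beta_jv_j^{k-1}+u^k$ and summing over $k$ gives
\[
2\sum_{k=1}^K\ip{u^k}{\beta_jv_j^{k-1}}=\|v_j^K\|^2+(1-\beta_j^2)\mathcal E_j-\sum_{k=1}^K\|u^k\|^2 .
\]
We have $1-\beta_j^2\ge1/h_j$ for $j\ge1$, as well as $\sum_{j=0}^J\omega_j\le2$ and $\sum_ku^k=v_0^K$. By the definition of $z^k$,
\begin{align}
\sum_{k=1}^K\Big(\ip{u^k}{z^k-x^*}-\frac\eta4\|u^k\|^2\Big)
&\le\ip{v_0^K}{x^0-x^*}-\frac\eta8\|v_0^K\|^2-\sum_{j=1}^J\frac{\eta\omega_j}{8h_j}\mathcal E_j\notag\\
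&\le\frac{2R^2}\eta-\sum_{j=1}^J\frac{\eta\omega_j}{8h_j}\mathcal E_j .\label{eq:buffers}
\end{align}

\emph{Step 4: cancellation.}
Insert \eqref{eq:variance}, Lemma~\ref{lem:forecast} and \eqref{eq:buffers} into \eqref{eq:descent}, and use $\sum_kA_k\le KA_K$:
\[
A_K\E F(y^K)\le\frac{2R^2}\eta+\frac{\eta KA_K\sigma^2}{B_J}+\sum_{j=1}^J\Big(\frac{32\eta^3\delta^2h_j^2}{B_{j-1}}-\frac{\eta\omega_j}{8h_j}\Big)\E\mathcal E_j .
\]
Every term of the last sum vanishes by the choice of $\omega_j$.
Dividing by $A_K\ge K^2/2$ proves \eqref{eq:rate}.

For the stated $\eta$, the second term of \eqref{eq:rate} is at most $\eps/2$.
The first equals $\max\{4\Lambda R^2/K^2,\ 8\eps N_\eps/(B_JK)\}$, which is at most $\eps/2$ under \eqref{eq:K}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}\label{app:time}

Discarding workers $m+1,\dots,n$ changes neither $\rho_m$ nor $\Sigma_{l,m}$.
We repeatedly use $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

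\emph{Step 1: the schedule is feasible.}
The first shift of group $j$ starts at $t_{-w_j}\ge0$.
In shift $q$, the group needs forecasts that depend only on those $g^s$ with
\[
s\le(q+1)w_j-1-h_j=(q-1)w_j .
\]
These are known when the shift starts.
The shift ends at $t_{qw_j}$, which is no later than the time at which any of its results is needed.

A shift lasts $8\tau_lw_j\ge2s_j$ seconds.
So worker $i$ of group $j$ can finish at least $\lfloor4\tau_lw_j/\tau_i\rfloor\ge2\tau_lw_j/\tau_i$ jobs in it.
The sum of $1/\tau_i$ over the group is at least $\rho(s_j)/2$, by the definition of $s_j$.
Hence the group can finish at least $w_j\tau_l\rho(s_j)\ge w_jB_j$ jobs, as required.
Since $s_J\le2\tau_m$, the method stops at time
\begin{equation}\label{eq:tK}
t_K=8\tau_l(w_J+K)\le8\tau_m+8\tau_lK .
\end{equation}

\emph{Step 2: the bound on $\Lambda$.}
Suppose $J\ge1$, so that $s_J\le\tau_m$.
For $s\in[\tau_l,s_J)$, let $j'\ge1$ be the first index with $s_{j'}>s$.
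Then $\rho(s)<2\rho(s_{j'-1})$. Since the values $\rho(s_j)$ at least double,
\[
\sum_{j\ge1:\,s_j>s}\frac1{\rho(s_{j-1})}\le\frac2{\rho(s_{j'-1})}\le\frac4{\rho(s)} .
\]
From $s_j\ge2\tau_l$ we get $s_j^3\le2\int_{\tau_l}^{s_j}3s^2\,ds$.
Together with \eqref{eq:Sigma}, this gives $\sum_{j=1}^Js_j^3/\rho(s_{j-1})\le8\Sigma_{l,m}$.
Moreover, $h_j\le s_j/\tau_l$ and $B_{j-1}\ge\tau_l\rho(s_{j-1})/2$. Therefore
\[
\sum_{j=1}^J\frac{h_j^3}{B_{j-1}}\le\frac{16\,\Sigma_{l,m}}{\tau_l^4},\qquad
\Lambda\le\max\Big\{L,\ \frac{64\,\delta\,\Sigma_{l,m}^{1/2}}{\tau_l^2}\Big\}.
\]
Both inequalities are trivial for $J=0$.

\emph{Step 3: the total time.}
The stopping rule gives $\rho(s_J)>\rho_m/2$, so $B_J\ge\tau_l\rho_m/4$.
Substituting the smallest $K$ satisfying \eqref{eq:K} into \eqref{eq:tK} yields
\[
t_K\le16\tau_m+23\,\tau_lK_\eps+182\,\Sigma_{l,m}^{1/4}\sqrt{\delta R^2/\eps}+512\,N_\eps/\rho_m\le512\,T^\star .
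\]
The accuracy follows from Theorem~\ref{thm:iter}. \qed

\section{Proofs of Lower Bound}\label{app:lower}

The local notation of this section is independent of that used for the algorithm.
By translation and scaling we assume $x^0=0$ and $R=1$.
The scaling replaces $(L,\delta,\sigma)$ by $(LR^2,\delta R^2,\sigma R)$ and leaves $T^\star$ unchanged.

\paragraph{Intuition.}
We hide an ordered list of $D$ directions, at least half of which must be found.
For each dyadic $k$, a chain $F_k$ links the averages of $k$ consecutive blocks of directions, and a reply contains $\nabla F_k$ with a small probability.
A slow worker can matter only through a coarse chain, because by the time it replies, the next block of a fine chain is out of date.
The chains share a minimizer, so their optimality gaps add.
They respond to almost orthogonal components of a displacement, so their similarity constants do not add.

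\subsection{Setup}

Let $D\ge2$ be a power of two, $\cK_D=\{2,4,\dots,D\}$ and $\nu=1/(6D)$.
Let $u_1,\dots,u_D\in\R^d$ be orthonormal.
For $k\in\{1\}\cup\cK_D$ and $j\in[k]$, define
\[
e_{k,j}=\sqrt{k/D}\sum_{(j-1)D/k<q\le jD/k}u_q,\qquad \mu_{k,j}(x)=\sqrt k\,\ip{e_{k,j}}x,\qquad \mu_{k,0}\equiv1 .
\]
For fixed $k$, the vectors $e_{k,j}$ are orthonormal.

Let $\phi(x)$ equal $0$ for $\|x\|\le1$, $\frac12(\|x\|-1)^2$ for $1\le\|x\|\le2$, and $\|x\|-\frac32$ for $\|x\|\ge2$.
This is the Moreau envelope of the distance to the unit ball, so it is convex, $1$-Lipschitz and $1$-smooth.
It also satisfies $\phi(x)\ge\|x\|-\frac32$. Its only purpose is to handle queries of large norm.
For $k\in\cK_D$ and $j\in[k]$, put
\[
\vartheta_k(x)=\frac1{4k}+\nu\phi(x)\ge\nu\|x\|,\qquad \psi_{k,j}(x)=\mu_{k,j-1}(x)-\mu_{k,j}(x)-\vartheta_k(x).
\]
With $Y_k=\{\lambda\in\R^k:1\ge\lambda_1\ge\dots\ge\lambda_k\ge0\}$, define
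\begin{equation}\label{eq:Fk}
F_k(x)=k\nu\phi(x)+\max_{\lambda\in Y_k}\Big\{\ip\lambda{\psi_k(x)}-\frac{\|\lambda\|^2}{4k}\Big\}.
\end{equation}

For $Q\in\{0,\dots,D\}$, let $F_k^Q$ be given by \eqref{eq:Fk} with the added constraints $\lambda_j=0$ for $j>\lceil kQ/D\rceil+1$.
This function depends only on those $u_q$ with $q\le Q+2D/k$.
We call a point $x$ \emph{$Q$-limited} if
\[
|\ip{u_q}x|\le\frac{\nu\|x\|}{2\sqrt D}\qquad\text{for all }q>Q .
\]

\begin{lemma}[Almost orthogonality]\label{lem:haar}
Define $W_k:\R^d\to\R^k$ by $(W_kv)_j=\ip{e_{k,j-1}-e_{k,j}}v$, where $e_{k,0}=0$.
Then $\|W_kv\|\le2\|v\|$ and
\[
\Big(\sum_{k\in\cK_D}\|W_kv\|^2\Big)^{1/2}\le\frac{2\|v\|}{1-2^{-1/2}}\le6.9\,\|v\| .
\]
\end{lemma}

\begin{proof}
The first claim follows from orthonormality.
Let $P_k$ be the orthogonal projection onto $\operatorname{span}\{e_{k,j}\}_j$. These spaces increase with $k$.
Put $v_1=P_1v$ and $v_k=(P_k-P_{k/2})v$ for $k\in\cK_D$.
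Then $\sum_k\|v_k\|^2\le\|v\|^2$ and $W_kv=\sum_{k'\le k}W_kv_{k'}$, where the indices run over powers of two.

For $k'\le k$, the sequence $(\ip{e_{k,j}}{v_{k'}})_j$ arises from $(\ip{e_{k',j}}{v_{k'}})_j$ by repeating each entry $k/k'$ times and multiplying by $\sqrt{k'/k}$.
Repetition creates no new nonzero differences. Hence
\[
\|W_kv_{k'}\|=\sqrt{k'/k}\,\|W_{k'}v_{k'}\|\le2\sqrt{k'/k}\,\|v_{k'}\| .
\]
As a function of $\log_2k$, the norm $\|W_kv\|$ is thus bounded by the convolution of $(\|v_{k'}\|)$ with $(2\cdot2^{-i/2})_{i\ge0}$.
Young's inequality proves the second claim.
\end{proof}

\begin{lemma}[Properties of $F_k$]\label{lem:Fk}
Let $x^*=D^{-1/2}\sum_{q=1}^Du_q$, a unit vector. For every $k\in\cK_D$:
\begin{enumerate}
\item[(i)] $F_k$ is convex and nonnegative, and $F_k(x^*)=0$.
\item[(ii)] $F_k$ is $11k^2$-smooth, and $\|\nabla F_k(x)\|^2\le4k$ for all $x$.
\item[(iii)] If $x$ is $Q$-limited, then $\nabla F_k(x)=\nabla F_k^Q(x)$.
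\item[(iv)] If $x$ is $(D/2)$-limited, then $F_k(x)\ge1/5$.
\end{enumerate}
Moreover, for all $x,x'$,
\begin{equation}\label{eq:joint}
\sum_{k\in\cK_D}k^{-4}\|\nabla F_k(x)-\nabla F_k(x')\|^2\le35^2\|x-x'\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
(i) For fixed $\lambda$, the expression in \eqref{eq:Fk} is an affine function plus $\nu\sum_j(1-\lambda_j)\phi(x)$, so it is convex.
Taking $\lambda=0$ shows that $F_k\ge0$.
At $x^*$ we have $\phi=0$ and $\mu_{k,j}=1$ for all $j$. So all $\psi_{k,j}$ are negative, and $F_k(x^*)=0$.

(ii) and \eqref{eq:joint}. The unique maximizer $\lambda(x)$ is the projection of $2k\psi_k(x)$ onto $Y_k$.
By Danskin's theorem, with $\lambda=\lambda(x)$ and $\lambda_{k+1}=0$,
\begin{equation}\label{eq:grad}
\nabla F_k(x)=-\sqrt k\sum_{j=1}^k(\lambda_j-\lambda_{j+1})e_{k,j}+\nu\sum_{j=1}^k(1-\lambda_j)\nabla\phi(x).
\end{equation}
The differences $\lambda_j-\lambda_{j+1}$ are nonnegative and sum to at most $1$. Hence $\|\nabla F_k(x)\|\le\sqrt k+\nu k\le2\sqrt k$.

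Let $v=x-x'$ and $\Gamma_k=\|W_kv\|+\nu\|v\|$.
Then $\|\psi_k(x)-\psi_k(x')\|\le\sqrt k\,\Gamma_k$, so $\|\lambda(x)-\lambda(x')\|\le2k^{3/2}\Gamma_k$.
By \eqref{eq:grad}, $\nu\le1/12$ and $k\ge2$,
\[
\|\nabla F_k(x)-\nabla F_k(x')\|\le(2+\nu)\sqrt k\,\|\lambda(x)-\lambda(x')\|+\nu k\|v\|\le5k^2\Gamma_k .
\]
Smoothness follows from $\Gamma_k\le(2+\nu)\|v\|$.
Lemma~\ref{lem:haar} and $\nu\sqrt{\log_2D}\le1/12$ give $(\sum_k\Gamma_k^2)^{1/2}\le7\|v\|$, which proves \eqref{eq:joint}.

(iii) Let $j_0=\lceil kQ/D\rceil+1$.
Blocks $j\ge j_0$ contain only indices $q>Q$, so for these blocks
\begin{equation}\label{eq:small}
|\mu_{k,j}(x)|\le\nu\|x\|/2\le\vartheta_k(x)/2 .
\end{equation}
Thus $\psi_{k,j}(x)\le0$ for $j>j_0$.
Setting these coordinates of $\lambda$ to zero preserves membership in $Y_k$ and does not decrease the objective.
By uniqueness, $F_k$ and $F_k^Q$ have the same maximizer at $x$, and both gradients are given by \eqref{eq:grad}.

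(iv) The last block contains only indices $q>D/2$, so \eqref{eq:small} holds for $j=k$.
The choices $\lambda=0$ and $\lambda=(1,\dots,1)$ give $F_k(x)\ge k\nu\phi(x)$ and $F_k(x)\ge\frac12-\mu_{k,k}(x)$.
Adding them yields $2F_k(x)\ge\frac12-\frac1{8k}\ge\frac7{16}$.
\end{proof}

Now take a nonempty set $\cK\subseteq\cK_D$, weights $\alpha_k>0$ with $\sum_{k\in\cK}\alpha_k=1$, and probabilities $p_k\in(0,1]$.
The hard instance is
\begin{equation}\label{eq:instance}
f(x;\xi)=20\eps\sum_{k\in\cK}\alpha_k\frac{\xi_k}{p_k}F_k(x),\qquad \xi_k\sim\mathrm{Bernoulli}(p_k)\ \text{independently}.
\end{equation}
Every sample is convex.
By Lemma~\ref{lem:Fk}, the mean $f=20\eps\sum_k\alpha_kF_k$ is $220\eps D^2$-smooth and attains its minimum $f^*=0$ at the unit vector $x^*$.

\subsection{Two Obstructions}

\begin{lemma}[Slow progress]\label{lem:progress}
Fix $t>0$ and put $s_k=8t/k$. Suppose that
\[
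\sum_{k\in\cK}p_k\,s_k\,\rho(s_k)\le\frac12 .
\]
If $d$ is large enough, then for every algorithm there are orthonormal $u_1,\dots,u_D$ such that $\E f(\hat x_t)-f^*>\eps$ on the instance \eqref{eq:instance}.
\end{lemma}

\begin{proof}
Draw $u_1,\dots,u_D$ uniformly among orthonormal systems.
Let $\xi^r$ be the sample of the $r$th reply. The system, the samples and the seed are independent.

\emph{Step 1: a truncated run.}
We run the algorithm until time $t$ with modified replies, and maintain a counter that starts at $Q_0=0$.
Suppose that reply $r$ arrives from worker $i_r$ at time $c_r$ and answers a job chosen in stage $r'<r$.
With $c_0=0$, we have $c_r\ge c_{r'}+\tau_{i_r}$.
In this reply we replace each $F_k$ by $F_k^{Q_{r'}}$, and we set
\[
Q_r=\max\Big(\{Q_{r-1}\}\cup\big\{\min\{D,\,Q_{r'}+2D/k\}:k\in\cK,\ \xi_k^r=1\big\}\Big).
\]
The modified reply involves only $u_1,\dots,u_{Q_r}$.

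\emph{Step 2: the counter grows slowly.} Define
\[
Z_r=\sum_{b=1}^r\sum_{k\in\cK}\frac2k\,\xi_k^b\,\mathbf 1\{\tau_{i_b}\le s_k\}.
\]
We claim that
\[
\frac{Q_r}D\le\frac{c_r}{4t}+Z_r .
\]
This holds for $r=0$, and it persists when $Q_r=Q_{r-1}$.
Otherwise $Q_r/D\le Q_{r'}/D+2/k$ for some $k$ with $\xi_k^r=1$.
If $\tau_{i_r}\le s_k$, then $Z_r\ge Z_{r'}+2/k$.
If $\tau_{i_r}>s_k$, then $(c_r-c_{r'})/(4t)>2/k$.
In both cases the claim for $r$ follows from the claim for $r'$.

Let $Z$ be the last value of $Z_r$ by time $t$.
The pair $(i_r,c_r)$ is determined by the seed and the first $r-1$ replies, so it is independent of $\xi^r$.
The workers with $\tau_i\le s_k$ send at most $t\rho(s_k)$ replies by time $t$. Hence
\[
\E Z\le\sum_{k\in\cK}\frac2k\,p_k\,t\rho(s_k)=\frac14\sum_{k\in\cK}p_ks_k\rho(s_k)\le\frac18 .
\]
By Markov's inequality, $Z\le1/4$ with probability at least $1/2$. In that case the final counter is at most $D/2$.

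\emph{Step 3: hidden directions are not guessed.}
Condition on the seed and all samples, and fix $q\in[D]$.
Let $\mathcal H_r$ be the event that stage $r$ begins by time $t$ and $Q_r<q$.
The event $\mathcal H_r$, and on it the first $r$ replies, are determined by $u_1,\dots,u_{q-1}$.
This follows by induction on $r$. Indeed, $\mathcal H_r\subseteq\mathcal H_{r-1}$. On $\mathcal H_{r-1}$, the earlier replies determine which job finishes next, and hence $c_r$ and $Q_r$. If $Q_r<q$, the new reply involves only $u_1,\dots,u_{q-1}$.

On $\mathcal H_r$, the at most $nB+1$ points chosen in stage $r$, including the tentative output, are therefore determined by $u_1,\dots,u_{q-1}$.
Given these vectors, $u_q$ is uniform on the unit sphere of a subspace of dimension greater than $d-D$.
For each such point $x$, the conditional mean of $\ip{u_q}x^2$ is thus at most $\|x\|^2/(d-D)$.
There are at most $t\rho(t)+1$ stages.
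By Markov's inequality and a union bound, the probability that some point of some stage $r$ is not $Q_r$-limited is at most
\[
(t\rho(t)+1)(nB+1)\,D\cdot\frac{4D}{\nu^2(d-D)} .
\]
This is at most $1/6$ for large $d$.

\emph{Step 4: conclusion.}
With probability at least $1/3$, the final counter is at most $D/2$ and all points of each stage $r$ are $Q_r$-limited.
On this event, Lemma~\ref{lem:Fk}(iii) shows that each modified reply equals the true reply. By induction, the truncated run coincides with the true run.
Its output is $(D/2)$-limited, so $f(\hat x_t)\ge4\eps$ by Lemma~\ref{lem:Fk}(iv).
Since $f\ge f^*=0$, the error averaged over $u_1,\dots,u_D$ is at least $4\eps/3$. Some fixed system therefore has error greater than $\eps$.
\end{proof}

The second obstruction is the classical two-point argument, which is also used by \citet{arjevani2023} and \citet{tovmasyan2026}.

\begin{lemma}[Too few samples]\label{lem:stat}
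Let $\sigma>0$, $10\eps\le L$ and $t\rho(t)\le N_\eps/400$.
Then every algorithm has $\E f(\hat x_t)-f^*>\eps$ on some one-dimensional problem with convex samples that satisfies Assumptions~\ref{ass:convex}--\ref{ass:sim} with $\delta=0$.
\end{lemma}

\begin{proof}
Let $f(x;\xi)=5\eps(x-\xi)^2$ with $\xi\sim\mathcal N(\theta,\sigma^2/(10\eps)^2)$ and $\theta\in\{-1,1\}$.
The assumptions hold, and $f(x)-f^*=5\eps(x-\theta)^2$.
The output is a function of the seed and the first $\lfloor t\rho(t)\rfloor$ samples.
The Kullback--Leibler divergence between the two laws of one sample is $200/N_\eps$.
By Pinsker's inequality, the two laws of $\hat x_t$ are within total variation distance $1/2$.
So $\mathbb P(\theta\hat x_t\le0)\ge1/4$ for one value of $\theta$, and for this value the error is at least $5\eps/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that in every dimension some algorithm reaches error at most $\eps$ at time $t$ on all problems with convex samples that satisfy Assumptions~\ref{ass:convex}--\ref{ass:sim}.
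We construct a pair $(l,m)$ for which the expression in \eqref{eq:Tstar} is at most $3\cdot10^4\,t$.

Let $D$ be the largest power of two with $D\le K_\eps/15$.
Since $K_\eps\ge30$, we have $D\ge2$.
Also $220\eps D^2\le L$, so every instance \eqref{eq:instance} satisfies Assumption~\ref{ass:convex}.
With $s_k=8t/k$, we have $s_D\le240t/K_\eps$ and $s_D\le s_2=4t$.

\emph{Step 1: the choice of $l$ and $m$.}
First, $\tau_1\le s_D$.
Otherwise $\rho(s_D)=0$, and Lemma~\ref{lem:progress} with $\cK=\{D\}$ and $p_D=1$ gives a noiseless problem on which the algorithm fails.

Let $m$ be the smallest index with $t\rho_m\ge N_\eps/25600$.
If $\sigma>0$, Lemma~\ref{lem:stat} gives $t\rho(t)>N_\eps/400$, so $m$ exists and $\tau_m\le t$.
If $\sigma=0$, then $m=1$ and $\tau_m\le s_D\le4t$.
Let $l$ be the largest index in $[m]$ with $\tau_l\le s_D$. Then
\begin{equation}\label{eq:three}
\tau_lK_\eps\le240\,t,\qquad N_\eps/\rho_m\le25600\,t,\qquad \tau_m\le4t .
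\end{equation}
If $l=m$, then $\Sigma_{l,m}=0$ and we are done.
Assume from now on that $l<m$, so that $\tau_l\le s_D<\tau_{l+1}\le\tau_m$.

\emph{Step 2: the instance.} Define
\[
\cK=\{k\in\cK_D:s_k<\tau_m\},\qquad S=\sum_{k\in\cK}\frac{s_k^3}{\rho(s_k)},\qquad
\alpha_k=\frac{s_k^3}{S\rho(s_k)},\qquad p_k=\frac{\alpha_k}{2s_k\rho(s_k)} .
\]
The set $\cK$ contains $D$.
For $k\in\cK$ we have $\tau_1\le s_k<\tau_m$. Hence $s_k\rho(s_k)\ge1$, and $t\rho(s_k)\le t\rho_{m-1}<N_\eps/25600$.
In particular $p_k\le1/2$, and $\sum_kp_ks_k\rho(s_k)=1/2$, so Lemma~\ref{lem:progress} applies.
We will use the identities
\begin{equation}\label{eq:ratio}
\frac{\alpha_k^2}{p_k}=\frac{16\,\alpha_k\,t\rho(s_k)}k=\frac{2(8t)^4}{S\,k^4}.
\end{equation}

\emph{Step 3: variance and similarity.}
The variables $\xi_k/p_k$ are independent and have variance at most $1/p_k$.
By Lemma~\ref{lem:Fk}(ii) and the first identity in \eqref{eq:ratio},
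\[
\E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le400\eps^2\sum_{k\in\cK}\frac{\alpha_k^2}{p_k}\,4k
=25600\,\eps^2\sum_{k\in\cK}\alpha_k\,t\rho(s_k)\le\eps^2N_\eps=\sigma^2 .
\]
So Assumption~\ref{ass:var} holds.
By \eqref{eq:joint} and the second identity in \eqref{eq:ratio}, the left side of Assumption~\ref{ass:sim} is at most
\[
400\eps^2\sum_{k\in\cK}\frac{\alpha_k^2}{p_k}\|\nabla F_k(x)-\nabla F_k(y)\|^2\le\frac{10^6\,\eps^2(8t)^4}S\,\|x-y\|^2 .
\]
By Lemma~\ref{lem:progress}, the algorithm fails on this instance for some choice of $u_1,\dots,u_D$. That instance must therefore violate Assumption~\ref{ass:sim}, which forces
\begin{equation}\label{eq:S}
\delta^2S<10^6\,\eps^2(8t)^4 .
\end{equation}

\emph{Step 4: from $S$ to $\Sigma_{l,m}$.}
On $[\tau_l,s_D]$ the function $\rho$ equals $\rho(s_D)$.
Since $\tau_m\le s_2$, the intervals $[s_k,2s_k)$ with $k\in\cK$ cover $[s_D,\tau_m)$.
As $\rho$ is nondecreasing, \eqref{eq:Sigma} gives
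\[
\Sigma_{l,m}\le\frac{s_D^3}{\rho(s_D)}+\sum_{k\in\cK}\frac{7s_k^3}{\rho(s_k)}\le8S .
\]
By \eqref{eq:S},
\[
\Sigma_{l,m}^{1/4}\sqrt{\delta/\eps}\le(8\cdot10^6)^{1/4}\cdot8t\le426\,t .
\]
Adding \eqref{eq:three} yields $T^\star\le3\cdot10^4\,t$, which proves the lower bound.
The last assertion of the theorem follows from Theorem~\ref{thm:time}, because \fvr\ uses jobs of at most two points. \qed

\end{document}
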